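\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cPH}{\mathcal{PH}}

\title{Convex Relaxations with Guarantees\\ for 2-SUM under Ordering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations are attractive for seriation because they accept side information about the ordering. We show that they can be rounded with a worst-case guarantee while respecting that information. We add pairwise distances to the permutahedron relaxation of Lim and Wright and obtain a convex quadratic program of polynomial size. For nonnegative similarities and any acyclic set of precedence constraints, we round it in randomized polynomial time to a permutation that satisfies every constraint and whose 2-SUM value is within a factor $\log^2 n\,(\log\log n)^{O(1)}$ of the constrained optimum. The integrality gap of the program is $\Omega(\log^2 n)$, so the analysis is tight up to powers of $\log\log n$. A simpler rounding stretches every distance by $O(\log^4 n)$. It approximates directed bandwidth within that factor, and it meets minimum-separation constraints exactly if positions may be left empty.
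\end{abstract}

\section{Introduction}

A relaxation method for an ordering problem has two stages. A convex program is solved, and its solution is then converted to a permutation. For the 2-SUM model of seriation, the first stage is well developed. Fogel et al.~\cite{Fogel} relaxed the problem over the Birkhoff polytope. Lim and Wright~\cite{LW} obtained a much smaller program from Goemans' sorting network description of the permutahedron~\cite{Goemans}. A main advantage of both over the spectral method~\cite{Atkins} is that they accept constraints such as ``$i$ precedes $j$''. The second stage sorts randomly perturbed vectors, and comes with no bound on the distance from the constrained optimum.

We supply such a bound. To our knowledge it is the first polylogarithmic approximation ratio for 2-SUM with precedence constraints. The same holds for our result on directed bandwidth, a problem studied since Garey et al.~\cite{GGJK}. Table~\ref{tbl} summarizes the results.

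\begin{table}[h]\centering
\begin{tabular}{|l|l|l|}\hline
Objective & Constraints & Ratio proved here\\ \hline
2-SUM & precedence & $\log^2 n\,(\log\log n)^{O(1)}$\\
$p$-SUM, fixed $p\ge1$ & precedence & $\log^p n\,(\log\log n)^{O(p)}$\\
Bandwidth & precedence & $O(\log^4 n)$\\
Any $\ell_p$ norm of edge lengths & separations, empty positions allowed & $O(\log^4 n)$\\ \hline
\end{tabular}
\caption{Approximation ratios for nonnegative weights. All constraints are met exactly.}\label{tbl}
\end{table}

Earlier guarantees fall into two groups. Objectives that are sums or maxima of cuts can be handled by recursive partitioning, with or without precedence constraints. Examples are the storage-time product, which is a constrained 1-SUM problem~\cite{ENRS,RR,CHKR}, and minimum storage~\cite{Anand}. For $p=1$ those methods give better ratios than ours. They do not bound squared lengths, because a cut may stretch a very short edge across the whole ordering. Feige~\cite{Feige}, Blum et al.~\cite{BKRV}, and Dunagan and Vempala~\cite{DV} use embeddings and random projections to treat bandwidth or squared lengths, without ordering constraints. Fogel et al.~\cite{Fogel} also discuss bounds for semidefinite relaxations. We know of no version of these bounds that preserves side constraints.

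We borrow spreading metrics from~\cite{ENRS}, and the combination of a symmetric metric with a potential from work on directed cuts~\cite{ACMM,CHKR}. Our noise combines the random partitions of~\cite{CKR,MN}, the telescoping argument of~\cite{FRT}, and the moment calculation of~\cite{Feige}. Recursing only where a coordinate is crowded is an idea of~\cite{RR}. Most of the remaining work goes into removing the logarithmic loss caused by collisions between items.

Section~\ref{sec:relax} defines the relaxation and Section~\ref{sec:main} states the guarantees. Section~\ref{sec:steps} describes the steps of the rounding. The appendices contain all proofs.

\section{Permutahedra, Spreading Metrics, and Ordering Constraints}\label{sec:relax}

An instance consists of a symmetric nonnegative $n\times n$ matrix $A$, an acyclic set $\cC$ of ordered pairs, and a separation $\delta_{ij}\ge1$ for each $(i,j)\in\cC$.

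\begin{definition}
A \emph{placement} is an injective map $\pi:[n]\to\mathbb Z$. It is \emph{feasible} if $\pi(i)+\delta_{ij}\le\pi(j)$ for all $(i,j)\in\cC$. Its $p$-SUM value is $\sum_{i<j}A_{ij}|\pi(i)-\pi(j)|^p$.
\end{definition}

If all $\delta_{ij}=1$ we speak of \emph{precedence constraints}. Deleting the empty positions then turns a feasible placement into a feasible permutation and increases no distance. For general separations it is NP-complete to decide whether a feasible permutation exists~\cite{LVW}, so we allow empty positions in that case.

Let $\cPH(w)$ be the convex hull of the permutations of a vector $w$.

\begin{theorem}[Goemans~\cite{Goemans}; see also~\cite{LW}]
A sorting network with $m$ comparators yields an extended formulation of $\cPH(w)$ of size $O(m)$.
\end{theorem}

Put $w=(1,1,2,2,3,\dots)\in\bR^{n-1}$. Our relaxation has a position vector $x$ and a symmetric matrix $\rho$ with zero diagonal:
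\begin{equation}\label{eq:relax}
\begin{aligned}
\min\ &\sum_{i<j}A_{ij}\rho_{ij}^p\\
\text{such that}\quad&\rho_{ik}\le\rho_{ij}+\rho_{jk},\quad |x_i-x_j|\le\rho_{ij}&&\text{for all }i,j,k,\\
&(\rho_{ij})_{j\ne i}\in\cPH(w)+\bR_+^{n-1}&&\text{for all }i,\\
&x_j-x_i=\rho_{ij}\ge\delta_{ij}&&\text{for }(i,j)\in\cC.
\end{aligned}
\end{equation}
A feasible placement gives the feasible point $x=\pi$, $\rho_{ij}=|\pi(i)-\pi(j)|$. For precedence constraints we also impose $\rho_{ij}\le n$ and $x\in\cPH(1,\dots,n)$, which hold for permutations. For $p=2$ this is a convex quadratic program with $O(n^3)$ constraints.

The second line of constraints implies that $\rho_{ij}\ge1$ for $i\ne j$, and that any $k$ off-diagonal entries in a row sum to at least $k^2/4$. Hence a closed ball $B(i,r)$ contains at most $1+4r$ points.

\section{Approximation of 2-SUM via the Metric Relaxation}\label{sec:main}

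Running times count arithmetic operations and random samples. The outcome of each randomized procedure below can be checked, so we repeat it until it succeeds.

\begin{theorem}\label{thm:all}
From any feasible point of \eqref{eq:relax} one can compute, in expected polynomial time, a feasible placement with $|\pi(i)-\pi(j)|\le O(\log^4n)\,\rho_{ij}$ for all $i,j$.
\end{theorem}

Replacing the objective of \eqref{eq:relax} by a weighted $\ell_p$ norm of $\rho$, with $1\le p\le\infty$, gives the last two rows of Table~\ref{tbl}. For 2-SUM this gives only $O(\log^8n)$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Fix $p\ge1$ and consider precedence constraints. From any feasible point of \eqref{eq:relax} one can compute, in expected polynomial time, a feasible permutation with
\[
\sum_{i<j}A_{ij}|\pi(i)-\pi(j)|^p\le O_p\big(\log^pn\,(\log\log n)^{cp}\big)\sum_{i<j}A_{ij}\rho_{ij}^p .
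\]
\end{theorem}

\begin{proposition}\label{prop:gap}
For $p=2$ the integrality gap of \eqref{eq:relax} is $\Omega(\log^2n)$, even when $\cC$ is empty.
\end{proposition}

\section{Key Steps of the Rounding}\label{sec:steps}

We work with a finite metric space $(Z,\rho)$ of \emph{items}, positive masses $\mu(z)$, and a $1$-Lipschitz function $x$. Throughout, $L$ is a sufficiently large integer with $|Z|,\mu(Z)\le2^L$. The letter $C$ denotes absolute constants. We use the following terms.
\begin{itemize}
\item The space is \emph{$\theta$-sparse} if $\mu(B(z,r))\le1+\theta r$ for all $z$ and $r\ge0$.
\item We write $a\prec b$ if $x(b)-x(a)=\rho(a,b)>0$.
\item Put $d(a,b)=\rho(a,b)+x(b)-x(a)$. A function $F$ is \emph{$\Lambda$-admissible} if $F(b)-F(a)\le\Lambda d(a,b)$ for all $a,b$.
\item In an ordering of $Z$, the \emph{position} of an item is the total mass before it.
\end{itemize}
A $\Lambda$-admissible function is $2\Lambda$-Lipschitz and nondecreasing along $\prec$. Since $d$ satisfies the triangle inequality, such a function extends from any subset to $Z$ by $F(b)=\min_a(F(a)+\Lambda d(a,b))$.

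\paragraph{Noise That Respects the Constraints.}
Lim and Wright perturb each $x_i$ independently. We instead add a Lipschitz function $h$ to a multiple of $x$. If $h$ is $K/2$-Lipschitz, then $u=Kx+h$ satisfies
\begin{equation}\label{eq:drift}
u(b)-u(a)\le K d(a,b)-\tfrac K2\rho(a,b).
\end{equation}
So $u$ preserves every constraint, with room to spare. Appendix~\ref{app:noise} constructs a random $h$ that spreads the items, which proves Theorem~\ref{thm:all}.

\paragraph{Packing Almost All Items.}
Noise alone lets collisions accumulate over the $L$ distance scales. To prevent this, we split each crowded range of $u$ into groups that are far apart in $\rho$, and let the groups take turns filling the line. A waiting group must keep advancing slowly, since otherwise its edges would be stretched. By \eqref{eq:drift}, two items that are far apart in $\rho$ but close in $u$ are unrelated in $\prec$. Rearranging the groups is therefore safe.

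\begin{proposition}\label{prop:most}
Let $Z$ be $1$-sparse and let $M=2^\ell$, with $\ell$ an integer and $L^{10}\le M\le2^L$. One can find an $L\ell^{O(1)}$-admissible function $F$ and a set $Z'\subseteq Z$ with $\mu(Z\setminus Z')\le\mu(Z)/\sqrt M$, such that $\mu(Z'\cap F^{-1}(I))\le\ell^{O(1)}$ for every unit interval $I$.
\end{proposition}

\paragraph{Placing the Remaining Items.}
Items outside $Z'$ may pile up. We spread the piles with stronger noise.

\begin{proposition}\label{prop:order}
Under the same assumptions one can find an ordering of $Z$ that extends $\prec$, with positions $f$, and a set $Z_{\rm bad}$ of mass at most $L^{O(1)}\mu(Z)/\sqrt M$, such that
\begin{enumerate}
\item $|f(a)-f(b)|\le L^{O(1)}(1+\rho(a,b))$ for all $a,b$;
\item $|f(a)-f(b)|\le L\ell^{O(1)}$ if $\rho(a,b)\le1$ and $a\notin Z_{\rm bad}$.
\end{enumerate}
\end{proposition}

In both propositions the exponents are absolute, and the expected time is polynomial in $2^L$ and the size of the input.

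\paragraph{Accounting for the Weights.}
The set $Z_{\rm bad}$ is small but might carry all of the objective. In Appendix~\ref{app:weights} we classify edges by how concentrated the objective is near them. We then apply Proposition~\ref{prop:order} to shorter and shorter parts of the ordering, one class at a time.

\section{Conclusions and Future Work}

Precedence constraints can be enforced exactly in 2-SUM at a polylogarithmic cost, and we have determined the integrality gap of \eqref{eq:relax} for this problem up to powers of $\log\log n$. The lower bound concerns this relaxation only, and a semidefinite relaxation may do better. We do not know whether Theorem~\ref{thm:main} extends to general separations. Its constants are large, and we have not tested either rounding numerically.

\appendix

\section{Proofs of Theorem~\ref{thm:all} and Proposition~\ref{prop:gap}}\label{app:noise}

\subsection{Preliminaries}

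We use three known facts.

\begin{lemma}[Mendel and Naor~\cite{MN}, for the partition of~\cite{CKR}]\label{lem:mn}
For each $\sigma>0$ one can sample in polynomial time a partition of $Z$ into parts of diameter at most $\sigma$, such that for every $z$ and $0<t\le\sigma/8$ the ball $B(z,t)$ lies in one part with probability at least $(|B(z,\sigma/8)|/|B(z,\sigma)|)^{16t/\sigma}$.
\end{lemma}

\begin{lemma}[Hardy--Littlewood]\label{lem:cover}
Let $\omega$ be a finite measure on $\bR$ and let $\kappa>0$. A union of intervals $I$, each with $\omega(I)\ge\kappa|I|>0$, has length at most $2\omega(\bR)/\kappa$.
\end{lemma}

\begin{lemma}[John--Nirenberg]\label{lem:jn}
Let $(\mathcal F_j)$ be a filtration and let $X_j\in[0,c]$ be $\mathcal F_{j+1}$-measurable. If $\bE[\sum_{i\ge j}X_i\mid\mathcal F_j]\le c$ for all $j$, then $\Pr[\sum_jX_j>3cm]\le2^{-m}$ for every integer $m\ge1$.
\end{lemma}

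The last lemma follows from Markov's inequality, restarted each time the sum has grown by more than $2c$.

\subsection{The Noise}

A \emph{scale} is one of $1,2,4,\dots,2^{40L}$. For each scale $\sigma$, sample $k$ independent partitions from Lemma~\ref{lem:mn}. Put
\[
\gamma_\sigma(z)=1+\ln\frac{|B(z,\sigma)|}{|B(z,\sigma/8)|}.
\]
Call $z$ \emph{deep} in a part $P$ if $B(z,\sigma/(16\gamma_\sigma(z)))\subseteq P$. In each partition, $z$ is deep in its part with probability at least $1/e$. Call $z$ \emph{padded} if at every scale it is deep in some part. This fails with probability at most $41L(1-1/e)^k$. Define
\[
\varphi_P(a)=\max_{z\text{ deep in }P}\big(\sigma-16\gamma_\sigma(z)\rho(a,z)\big)_+,\qquad h=\sum_P\xi_P\varphi_P .
\]
An empty maximum is zero. The sum runs over the parts of all the partitions, and the $\xi_P$ are independent and uniform in $[-1,1]$. The function $\varphi_P$ vanishes outside $P$, is at most $\sigma$, and equals $\sigma$ at deep items. So the terms of scale less than $\sigma$ sum to at most $k\sigma$ in absolute value.

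\begin{lemma}\label{lem:noise}
\emph{(a)} The function $h$ is $CkL$-Lipschitz.

\emph{(b)} Let $Z$ be $\theta$-sparse. Fix the partitions, a set $S$ of padded items, and scales $r\le R$. Let $g$ be any fixed function plus the terms of $h$ with scales in $[r,R]$. For each $z\in S$, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:spread}
\mu\{z'\in S:|g(z')-g(z)|\le r\}\le C\Big(\frac{r\mu(S)}R+k+k\theta r\log\frac{2R}r\Big).
\end{equation}
\end{lemma}

\begin{proof}
(a) If $\varphi_P(a)>0$, the maximizing $z$ is within $\sigma/16$ of $a$. Hence
\[
\gamma_\sigma(z)\le\gamma'_\sigma(a):=1+\ln\frac{|B(a,2\sigma)|}{|B(a,\sigma/16)|}.
\]
One partition therefore contributes at most $16(\gamma'_\sigma(a)+\gamma'_\sigma(b))\rho(a,b)$ to $|h(a)-h(b)|$. The sum $\sum_\sigma\gamma'_\sigma(a)$ telescopes to $O(L)$.

(b) We bound the $k$th moment of the left side. Fix $z_0=z$ and $z_1,\dots,z_k\in S$. Let $\Delta_i$ be the distance from $z_i$ to $\{z_0,\dots,z_{i-1}\}$. If $\Delta_i>r$, take the largest scale $\sigma_i\le R$ below $\Delta_i$, and a part of that scale in which $z_i$ is deep. Its variable has coefficient $\sigma_i$ in $g(z_i)$ and coefficient zero at all earlier items.

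Condition on all other variables and expose the chosen ones in order. The probability that $|g(z_i)-g(z)|\le r$ for all $i$ is at most $\prod_{i:\Delta_i>r}r/\sigma_i$. Now sum over $z_k,\dots,z_1$ in turn, with weights $\mu$. Items with $\Delta_i>R$ contribute at most $r\mu(S)/R$. By sparsity, the ball of radius $r$ and the dyadic shells around each earlier item contribute at most $C(1+\theta r\log(2R/r))$. Markov's inequality finishes the proof.
\end{proof}

Taking $k=CL$, $r=1$ and $R=2^{40L}$, and applying a union bound, gives the following.

\begin{corollary}\label{cor:crude}
A $\theta$-sparse space has a random $CL^2$-Lipschitz function $h$ with this property. For any fixed function $g$, with probability at least $1-4^{-L}$, every unit interval receives mass at most $CL(1+\theta L)$ under $g+h$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Apply the corollary to $[n]$ with unit masses, $\theta=4$ and $g=Kx$. Here $K=O(L^2)$ is at least $6$ and at least twice the Lipschitz bound. Each value of $\lfloor u\rfloor$, where $u=Kx+h$, is taken by at most $m=O(L^2)$ items. Give them distinct positions $m\lfloor u\rfloor+j$ with $0\le j<m$. Then
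\[
|\pi(i)-\pi(j)|\le m(|u(i)-u(j)|+2)=O(L^4)\rho_{ij}.
\]
For $(i,j)\in\cC$ we have $u(j)-u(i)\ge3\delta_{ij}$, so $\pi(j)-\pi(i)\ge m(3\delta_{ij}-2)\ge\delta_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
This is the standard example for metric relaxations. Let $A$ be the adjacency matrix of a cubic expander. By the spectral gap, every permutation has 2-SUM value $\Omega(n^3)$. Put $x\equiv(n+1)/2$ and $\rho=\min(n,Cn\,\mathrm{dist}/\log n)$. The $k$th nearest vertex is at graph distance $\Omega(\log(k+1))$, hence at $\rho$-distance at least $k$. So the point is feasible, and its value is $O(n^3/\log^2n)$.
\end{proof}

\section{A Scheduling Lemma}\label{app:sched}

Let $M$ and $\ell$ be as in Proposition~\ref{prop:most}. Let $\Gamma=\Theta(\ell^2)$ be a power of two, with a large absolute constant fixed at the end of this appendix. Put $b_j=M^{11j}/(2\Gamma)$. Let $\alpha,N\ge1$ be bounded by fixed powers of $\ell$.

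\begin{definition}
A \emph{network} is a finite rooted tree of chains. A \emph{chain} is an interval carrying a mass of density at most $\alpha$, with some non-overlapping subintervals called \emph{blocks}. A block has a level $j\in[2,L]$, length $b_j$, and uniformly distributed mass at least $b_j/M$. It has at most $N$ child chains. Their lengths lie in $[\Gamma b_j,2\Gamma b_j]$, their masses add up to that of the block, and their own blocks have smaller level. Mass outside the blocks of its chain is \emph{plain}.
\end{definition}

To \emph{refine} a block is to replace its uniform mass by the masses of its children, mapped onto it by increasing affine maps. The density is then at most $\alpha'=2\Gamma N\alpha$. Put $v=1/(N\Gamma\alpha')$.

A \emph{schedule} opens some blocks, starting from the root. It gives a nondecreasing map into the time axis to the root and to each child of an opened block. Each map is $1/v$-Lipschitz on the segments between opened blocks. Each child starts and ends at the same times as its block.

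\begin{lemma}\label{lem:sched}
Consider a network of mass $m$ whose largest level is $j^*$. One can sample a schedule and a set of disjoint unit time intervals, each of which receives exactly one unit of plain mass. The expected number of these intervals is at least $(1-CL/M)m-M^4b_{j^*}$.
\end{lemma}

\subsection{Construction}

We traverse the chains in time, always at speed at least $v$. Put $s_0=1$, and $s_j=M^4b_j$ and $T_j=b_j/M^3$ for $j\ge1$. A \emph{window} of level $j$ is a grid interval of length $s_j$. It consists of $M^7$ \emph{rounds} of length $T_j$. Each round consists of at least $M^4$ windows of level $j-1$, called subwindows. Note that $s_j/s_{j-1}\le M^{15}$.

Each window has \emph{pieces}, which are the subintervals of chains traversed during it. A \emph{live} window of level $j$ satisfies the following conditions.
\begin{itemize}
\item Its pieces have total mass $s_j$ and meet no block of level above $j$.
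\item One piece is the \emph{leader}. The others are \emph{passengers}. Each passenger has length $vs_j$, and together they have mass at most $s_j/2$.
\item It has at most $M^2$ pieces, and a \emph{counter} that is at most $\lambda=C\ell$.
\end{itemize}
To \emph{kill} a time interval is to traverse its pieces at constant speed and process it no further.

Initially we cut the root into leaders of mass $s_{j^*}$, with counter zero. The remainder is traversed at speed $v$ and killed. We process a live window $W$ of level $j$ as follows, writing $s=s_j$, $s'=s_{j-1}$ and $T=T_j$.

\paragraph{Step 1: Opening.}
A level-$j$ block that meets a piece but is not contained in it becomes an ordinary massless segment. This removes mass at most $2M^2\alpha b_j\le s/M$. Refine the other level-$j$ blocks.

\emph{Test 1} requires that the passengers, moving at speed $v$, carry refined mass at most $s'/10$ in every subwindow. If it fails, kill $W$. Otherwise open the refined blocks. There are at most $M^5$ of them.

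The \emph{span} of a passenger's block is the time interval of length $b_j/v$ in which it would be traversed. Each block has mass at least $b_j/M$, so by Test~1 at most $M/v$ spans contain any one time.

\paragraph{Step 2: Random Cuts.}
Let $t_0<t_1<\cdots$ be the round boundaries. Cut each passenger at the point it would reach at time $t_i$, with one exception. For each of its opened blocks $Q$, draw $U_Q$ uniformly from $[0,1/2]$. If $t_i$ lies in the span of $Q$, at least $2T$ from both ends, use the point reached at time $t_i+U_QT$.

Let $m_i$ be the refined passenger mass before the $i$th cuts. Then $m_{i+1}-m_i\le T/5$. Draw $U_0$ uniformly from $[0,1]$. For $1\le i\le(1-10/M)M^7$, cut the leader where its cumulative refined mass first equals $iT+U_0T-m_i$. All draws are independent.

The last $10s/M$ time units form the tail of $W$. The leader has mass at least $4T/5$ in each round before the tail, and at least $5s/M$ left for the tail. So it can move at speed at least $1/(2\alpha')\ge v$.

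Kill the first round, the tail, the rounds within $3T$ of an end of a span, and the rounds in which the leader meets an end of an opened block. In killed rounds, children follow their parent affinely. Their speed is at least $\Gamma v/2\ge v$. We have killed an $O(1/M)$ fraction of $W$. Every other round has mass exactly $T$.

\paragraph{Step 3: Taking Turns.}
Fix a remaining round $R$. Replace each piece that lies in an opened block by the corresponding parts of its children. These parts are \emph{flexible}. If the leader's part is not in an opened block, it too is flexible, and we call it the \emph{old leader}. Every flexible piece has length at least $vT$. There are at most $N(M/v+1)\le M^2/(2L)$ of them. Summing over levels, this maintains the bound on the number of pieces.

For every round $R$ of $W$, define
\[
w(R)=\frac1M+\frac1T\big(\text{refined mass of the passengers' opened blocks during $R$ and the next round}\big),
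\]
computed at speed $v$ without shifts. The \emph{early part} of $R$ consists of the subwindows within its first $2w(R)T$ time units.

The \emph{opening ramp} of a flexible piece is the motion at speed $v$ that leaves its first point at the start of $R$. Its \emph{closing ramp} is the motion at speed $v$ that reaches its last point at the end of $R$. The \emph{ramps created in $R$} are both ramps of every child, together with the old leader's opening ramp restricted to the early part.

\emph{Test 2} requires that these ramps together carry mass at most $s'/10$ in every subwindow. If it fails, kill $R$.

Otherwise the flexible pieces take turns, with the old leader last. Each follows its opening ramp before its turn and its closing ramp afterwards. All other pieces continue at speed $v$. In each subwindow, the piece whose turn it is advances until the total mass in the subwindow is $s'$. It is the leader of that subwindow, and has mass at least $4s'/5$ there. If this would take it past its closing ramp, it stops on that ramp, the subwindow is killed, and the turn passes. The last subwindow takes whatever is left and is killed.

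The last piece does not finish its turn before the last subwindow. Otherwise every subwindow would carry mass at most $s'$, and one would carry less, although the total is $T$. So only an $O(1/M)$ fraction of $R$ is killed. If there is an old leader, the pieces before it have mass at most $(w(R)-1/M)T$. It therefore uses its opening ramp only in the early part.

A subwindow led by the old leader gets the counter of $W$ plus $\sum w(R')$, summed over the rounds $R'$ of $W$ within four rounds of $R$. It is killed if this exceeds $\lambda$. Other subwindows get counter zero.

\subsection{Analysis}

Live windows of level $0$ contain only plain mass. It remains to show that the counters and the tests kill an expected $O(L/M)$ fraction of the time.

\paragraph{Counters.}
Fix a live window $W$. Consider its live descendants of level $i$ that are reached through old leaders only. Let $\Pi_i$ be the mass of their passengers, and let $\omega_i$ be the part of it in blocks opened at level $i$.

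New passengers in these descendants are ramps of children of such blocks. The cuts in a child are at least $\Gamma vT$ apart, and are shifted uniformly over half their spacing. So each point of the child lies on a ramp with probability at most $4/\Gamma\le1/2$. Hence $\bE\Pi_{i-1}\le\bE\Pi_i-\bE\omega_i/2$, which gives $\bE\sum_i\omega_i\le|W|$.

The counter increments at level $i$ integrate to at most $18\omega_i+9|W|/M$. So at a uniformly random time in $W$, the expected future increase before a change of leader is $O(1)$. Each increment is at most $2$. Apply Lemma~\ref{lem:jn} for each of the at most $L$ levels at which a counter may start. For a suitable $\lambda=C\ell$, a random time is killed by a counter with probability at most $1/M$.

\paragraph{Tests.}
Fix a level $i\ge1$. The \emph{$i$-mass} of a chain is obtained by erasing the mass of its blocks of level above $i$ and refining those of level $i$. Let $J$ be a window of level $i-1$. For $j\ge i$, let $Y_j|J|$ be the $i$-mass traversed during $J$ by the ramps created at level $j$. Every passenger is a part of an earlier ramp. So both tests of level $i$ hold on $J$ if $\sum_jY_j\le1/10$.

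Let $R$ be the level-$j$ round containing $J$. We define the parts \emph{near} $R$ before the draws of Step~2 are made.
\begin{itemize}
\item For a passenger, take the part it would traverse during $R$ and the next round.
\item For the leader, take the part it would get if all draws were zero, extended by refined mass $T$ on each side.
\item For children of opened blocks, take the corresponding parts.
\end{itemize}
The actual parts in $R$ lie in the near parts. Each point is near at most five consecutive rounds.

Let $X_jT_j$ be the $i$-mass of the children's near parts. If $J$ is in the early part of $R$, add the $i$-mass of the leader's near part outside its level-$j$ blocks. Put $X_j=0$ if Step~2 is not reached. Then $X_j\le C$. Indeed, the near parts have mass $O(T_j)$, and refining smaller blocks moves only $O(M^2\alpha b_{j-1})$ mass across their ends. Moreover, $X_j$ depends on $J$ only through the level-$(j-1)$ window containing it.

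We first compare $\sum Y_j$ with $\sum X_j$. The variable $Y_j$ is bounded by a sum with one term for each opened passenger block $Q$, depending only on $U_Q$, and one term for the leader and its children. Each term is at most $2N\alpha'v=2/\Gamma$.

A point of a child of $Q$ is traversed by a given ramp during $J$ with probability at most
\[
\frac{v|J|}{\Gamma vT_j/2}=\frac{2|J|}{\Gamma T_j}.
\]
Now condition on the $U_Q$. A cut of the leader falls in a given interval of length $v|J|$ with probability at most $\alpha'v|J|/T_j$. So the same bound holds for points of the leader and its children. The resulting bounds on the expected terms sum to at most $4X_j/\Gamma$.

Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_j(\Gamma Y_j/2-4X_j)$ is a supermartingale as $j$ decreases. Therefore
\begin{equation}\label{eq:chernoff}
\Pr\Big[\frac\Gamma2\sum_jY_j>4\sum_jX_j+20\ell\Big]\le M^{-20}.
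\end{equation}

Next we show that every live window $W$ of level $j'\ge i$ satisfies, for every outcome,
\begin{equation}\label{eq:carleson}
\sum_{j=i}^{j'}\int_WX_j\le C\lambda|W|.
\end{equation}
The $i$-masses of children opened within $W$ at levels above $i$ are disjoint portions of the mass of $W$. The same holds for the children opened at level $i$. So the children contribute at most $10|W|$.

A point $y$ of a leader contributes with weight at most $2\sum w(R)$ per level, summed over the rounds that it is near. The levels at which $y$ belongs to the leader of a live window are consecutive. From each of these to the next, its counter grows by at least $\sum w(R)$. So the total weight of $y$ is at most $2(\lambda+2)$. Such points lie in the leader of $W$ or in the children just counted, so they have $i$-mass $O(|W|)$. This proves \eqref{eq:carleson}.

Choose $J$ uniformly, and reveal its windows together with the draws, level by level. By \eqref{eq:carleson} and Lemma~\ref{lem:jn}, we have $\sum_jX_j\le C\lambda\ell$ except with probability $M^{-20}$. None of these constants depends on $\Gamma$. Choose $\Gamma=\Theta(\ell^2)$ so large that \eqref{eq:chernoff} then gives $\sum_jY_j\le1/10$.

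A test thus fails on $J$ with probability at most $2M^{-20}$. A failure kills at most $M^{15}|J|$ time units. Summing over $i$ proves Lemma~\ref{lem:sched}. \qed

\section{Proofs for Section~\ref{sec:steps}}

\subsection{Proof of Proposition~\ref{prop:most}}

We build a network from the items, discarding a few, and then schedule it.

\paragraph{Setup.}
Let $\theta=\ell^{-O(1)}$ be fixed below. Multiply $\rho$ and $x$ by $1/\theta$, so that $Z$ is $\theta$-sparse. Construct the noise $h$ with $k=C\ell$, and discard the items that are not padded. Let $u=Kx+h$, where $K=O(kL)$ is at least $4$ and satisfies \eqref{eq:drift}.

Put $\beta_j=M^{11j}$. Let $u_j$ be $Kx$ plus the terms of scale at least $\beta_j$. Thus $u_0=u$, and $|u_i-u_j|\le k\beta_j$ for $i\le j$. Let $J\ge3$ be least with $\beta_J>\mu(Z)$. Call the levels $2,\dots,J-2$ \emph{tested}.

Take nested grids of mesh $\beta_0,\dots,\beta_J$ on $\bR$, with a common uniform shift. At the very end we discard every item $z$ for which $u(z)$ is within $\beta_j/M$ of a level-$j$ grid point for some $j\ge1$. We call this the \emph{margin rule}.

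For each tested $j$, use Lemma~\ref{lem:mn} to partition $Z$ into \emph{cells} of diameter at most $M^2\beta_j$. Discard $z$ if $B(z,\beta_j)$ is not contained in its cell.

\paragraph{Groups.}
A \emph{group} has an interval, a set of current items, and some blocks. The root group has all remaining items, and an interval of the level-$J$ grid, or a union of consecutive ones, long enough to contain all their values. For $j=J-1,\dots,0$ we reveal $u_j$ and do the following.

\begin{enumerate}
\item For a current item $z$, let $S_z$ consist of the current items of its group whose $u_{j+1}$-value is within $3k\beta_{j+1}$ of $u_{j+1}(z)$. This set is fixed before $u_j$ is revealed. It includes every current item of the group whose $u_j$-value can be within $\beta_j$ of $u_j(z)$. Discard $z$ if \eqref{eq:spread} fails for $S=S_z$, $g=u_j$, $r=\beta_j$ and $R=\beta_{j+1}/2$.

\item If $j+1$ is tested, also discard $z$ if \eqref{eq:spread} fails for the padded items of its level-$(j+1)$ cell, with $g=u_j$, $r=\beta_j$ and $R=M^2\beta_{j+1}$. Each cell then puts mass at most $Ck\ell\theta\beta_j$ in any interval of length $\beta_j$.

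\item Discard $z$ if $u_j(z)$ has left the interval of its group, or has entered one of the group's blocks of level above $j+1$. Such an item violates the margin rule anyway.

\item For each block $Q$ of level $j+1$, color the level-$(j+1)$ cells with $N$ colors, as described below. The items of the group with $u_j\in Q$ leave it. They form one child group for each color, with interval $Q$.

\item If $j$ is tested, consider each level-$j$ grid interval that lies in the interval of a group and outside its blocks. Make it a block if the group's current items with $u_j$ within $5k\beta_j$ of it have mass at least $\beta_j$.
\end{enumerate}

We claim that after step 1, each group puts mass at most $Ck^4\beta_j$ in any interval of length $\beta_j$ under $u_j$. Suppose its current items had mass at most $D\beta_{j+1}$ per interval of length $\beta_{j+1}$ under $u_{j+1}$. Then $\mu(S_z)\le CkD\beta_{j+1}$, and \eqref{eq:spread} gives the new bound $Ck(D+1)$.

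If $j+1$ is tested and $z$ stays in its group, then $u_j(z)$ lies in an interval that was not made a block. So $\mu(S_z)<\beta_{j+1}$, and the bound for the items that stay is $Ck$. Initially $D=1$, new children will have $D\le1$, and the only untested levels in $[1,J-1]$ are $1$ and $J-1$. The claim follows.

Color the cells independently and uniformly. By Chernoff's inequality, with probability at least $1/2$ every color has mass at most
\[
C\big(k^4/N+k\ell^2\theta\big)\beta_j
\]
in each of the $M^{11}$ level-$j$ intervals of $Q$. Repeat until this holds. Choose $N$ and $1/\theta$ of size $\ell^{O(1)}$ so that this bound is at most $\beta_j/(60k)$.

A group that starts with mass $m$ has blocks of total length at most $26km$. Indeed, enlarge a level-$j$ block by $6k\beta_j$ on each side. It then contains the $u$-values of items of the group with mass at least $\beta_j$, so Lemma~\ref{lem:cover} applies. In particular, blocks cover at most half of the interval of any child.

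\paragraph{The Network.}
Apply the margin rule. Spread the mass of each remaining item uniformly over its unit grid interval, in its last group. This is the plain mass. Turn each group into a chain by contracting its blocks by the factor $2\Gamma$.

Working upwards, give each block the total mass of its children. If that mass is less than $b_j/M$, discard it and regard the block as a massless segment. By the bound on block lengths, this costs at most $CkL\mu(Z)/M$. The result is a network with $\alpha=C\Gamma k^4$. If it has no blocks, take $F=u$ and let $Z'$ be the remaining items.

Otherwise apply Lemma~\ref{lem:sched}. Here $M^4b_{j^*}\le\mu(Z)/M$, because $j^*\le J-2$. Let $Z'$ consist of the items with at least half of their mass in the unit intervals supplied by the lemma. Let $F(z)$ be the time of the point $u(z)$ in the chain of $z$.

All the mass of $z$ is scheduled within $1/v$ of $F(z)$. So every unit interval receives mass $O(1/v)=\ell^{O(1)}$ from $Z'$. All discards together have expected mass $O(L^2\mu(Z)/M)$. By Markov's inequality this is at most $\mu(Z)/\sqrt M$ with probability at least $1/2$.

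\paragraph{Admissibility.}
View each time map as a function of the uncontracted coordinate $u$. It is then $1/v$-Lipschitz at points outside its opened blocks, since a level-$j$ block lasts at most $\beta_j/v$.

Suppose $z\in Z'$ descends through a level-$j$ block $Q$. Then $F(z)$ lies in the time interval of $Q$. In the child, $z$ is either plain or in a block of length at most $\beta_{j-1}$. By the margin rule, each end $e$ of $Q$ satisfies
\[
|F(z)-\mathrm{time}(e)|\le\frac{|u(z)-e|+\beta_{j-1}}v\le\frac2v|u(z)-e|.
\]
Now take $a,b\in Z'$ and the last group that contained both. If they are not in the same block of this group, the last inequality and \eqref{eq:drift} give
\[
F(b)-F(a)\le\frac2v\big(u(b)-u(a)\big)_+\le\frac{2K}v\,d(a,b).
\]
If they are in the same level-$j$ block, they have different colors, so $\rho(a,b)>\beta_j$. Then \eqref{eq:drift} gives $Kd(a,b)\ge-\beta_j+K\beta_j/2\ge\beta_j$, while $F(b)-F(a)\le\beta_j/v$.

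So $F$ is $2K/(v\theta)$-admissible on $Z'$ in the original units. This constant is $L\ell^{O(1)}$. Extend $F$ to $Z$. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

Take $F$ and $Z'$ from Proposition~\ref{prop:most}. Let $\kappa=\ell^{O(1)}$ be at least $4$ and at least four times its bound on the mass per unit interval. Call an open interval $I$ \emph{crowded} if $|I|\ge1$ and $\mu(F^{-1}(I))>\kappa|I|$. Call the components of the union of the crowded intervals \emph{piles}.

An interval containing an end of a pile is not crowded. So a pile $I$ has mass at most $\kappa|I|$, and mass at most $\kappa t$ within distance $t\ge1$ of each end. At least half of the mass of a crowded interval comes from $Z\setminus Z'$. By Lemma~\ref{lem:cover}, the piles have total mass at most $4\mu(Z)/\sqrt M$.

Sort $Z$ by a function $Kx+h$ from Corollary~\ref{cor:crude}, with $K$ as in \eqref{eq:drift}. This auxiliary ordering extends $\prec$ and has property~1.

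Fix a pile $I$ and a power of two $t\ge1$. Let $S_t$ be the set of items whose $F$-value is at distance in $[t,2t)$ from $\bR\setminus I$. Its mass is at most $4\kappa t$. For $z\in Z$, let $y_t(z)$ be the mass of $S_t$ before $z$ in the auxiliary ordering.

In the metric $\eta|y_t(a)-y_t(b)|$, the set $S_t$ is $(2/\eta)$-sparse. Draw an independent noise for it from Corollary~\ref{cor:crude}, and extend it to a $CL^2\eta$-Lipschitz function of $y_t$. Add $CL^2\eta y_t$ and subtract the value at zero. For a suitable $\eta=L^{-O(1)}$, this gives a nondecreasing $1$-Lipschitz function
\[
\psi_t:[0,4\kappa t]\to[0,t/100].
\]
Let $\chi_t:\bR\to[0,1]$ be $2/t$-Lipschitz, equal to $1$ at distances $[t,2t]$ from $\bR\setminus I$, and equal to $0$ at distances outside $(t/2,3t)$. Put
\[
F'(z)=F(z)+\sum_{I,t}\chi_t(F(z))\,\psi_t(y_t(z)).
\]

At most three terms are nonzero at any point. The right side is increasing and $2$-Lipschitz in $F(z)$, and is nondecreasing in each $y_t(z)$. It maps each pile into itself and fixes all other values. So $F'$ is nondecreasing along $\prec$, and $|F'(a)-F'(b)|\le L^{O(1)}(1+\rho(a,b))$.

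On $S_t$, and up to an additive constant, $F'$ is the noise of $S_t$ plus a function independent of that noise. So with probability at least $1/2$, every $S_t$ has mass $L^{O(1)}$ per unit interval. A unit interval meets at most three piles, each with $O(L)$ sets $S_t$. It also receives mass $O(\kappa)$ from items in none of these sets. Ordering $Z$ by $F'$, with ties broken by $x$, therefore extends $\prec$ and has property~1.

The items of each pile form a consecutive run of mass at least $1$. Let $Z_{\rm bad}$ consist of the items whose position is within $L^{O(1)}$ of a run, with the exponent large enough to cover property~1 for $\rho\le1$. This set has the required mass.

If $\rho(a,b)\le1$ and $a\notin Z_{\rm bad}$, then the interval between $F(a)$ and $F(b)$ meets no pile. So $|f(a)-f(b)|\le\kappa(|F(a)-F(b)|+1)\le L\ell^{O(1)}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:weights}

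We may assume that $n$ is large in terms of $p$ and that the objective is not identically zero. Put $q=2p$ and $L=\Theta(\log n)$.

\paragraph{Links and Classes.}
For each pair with $A_{ij}>0$, attach a path of $m=\lceil\rho_{ij}\rceil$ \emph{links} from $i$ to $j$. Each link $e$ has length $\rho_{ij}/m$ and weight $\nu_e=A_{ij}m^{p-1}$. Let $Z$ be the resulting vertex set, with the shortest-path metric. Its diameter is at most $2n$. Interpolate $x$ linearly along the paths. Every pair in $\cC$ still satisfies $i\prec j$.

The total weight is $\nu\le2^p\sum_{i<j}A_{ij}\rho_{ij}^p$. In an ordering, the \emph{span} of a set is the smallest closed interval containing its positions. Let $\sigma_e$ be the length of the span of $e$. The original items will have mass at least $1/20$. By Jensen's inequality, it suffices to find an ordering that extends $\prec$ and has
\begin{equation}\label{eq:goal}
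\sum_e\nu_e\sigma_e^p\le O_p\big(L^p(\log L)^{O(p)}\big)\,\nu .
\end{equation}

Let $G=L^{O(p)}$ be fixed below, and put $\tau_i=G^i\nu/(2n)$. Place the weight of each link $e$ at one endpoint $z_e$. Give $e$ \emph{class} $i$ if
\[
\tau_i\le\max_{r\ge1}\frac{\nu(B(z_e,r))}r<\tau_{i+1}.
\]
There are at most $L$ classes. Let $\nu_i$ be the weight of class $i$, and put $\bar\nu_i=\nu_i+\nu/L$.

The class-$i$ links that meet a ball of radius $r$ have weight at most $2(r+1)\tau_{i+1}$. So $Z$ is $1$-sparse under the masses
\[
\mu(z)=\frac1{20}\Big(\mathbf 1_{z\in[n]}+\sum_{e\ni z}\frac{\nu_e}{L\tau_{\mathrm{class}(e)+1}}\Big).
\]
For any $S\subseteq Z$, this choice also gives
\begin{equation}\label{eq:touch}
\text{(weight of the class-$i$ links that meet $S$)}\le20L\tau_{i+1}\mu(S).
\end{equation}

For class $i$, choose disjoint maximizing balls greedily by decreasing radius, and triple their radii. We call the resulting balls \emph{hulls}. Each class-$i$ link lies in a hull. The radii are at least $1$ and sum to at most $3\nu/\tau_i$.

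\paragraph{The Potential.}
Suppose Proposition~\ref{prop:order} is applied to a subset of $Z$, and a link or hull inside that subset gets a span of length $\hat\sigma$. Call $6\hat\sigma+24$ its \emph{fresh length}. There are $\Lambda=L\ell^{O(1)}$ and $C_0=L^{O(1)}\ge\Lambda$, with absolute exponents, such that the fresh length is
\begin{itemize}
\item at most $\Lambda$ for a link not contained in $Z_{\rm bad}$;
\item at most $C_0$ for any link;
\item at most $C_0r/3$ for a hull of radius $r$.
\end{itemize}

Given an ordering, let $\omega_i$ be the measure on $\bR$ with density
\[
\frac1{\Lambda^q\bar\nu_i}\sum_{e\text{ of class }i}\nu_e\sigma_e^{q-1}\mathbf 1_{\mathrm{span}(e)}+\frac{\tau_i}{C_0\nu}\sum_{H\text{ hull of class }i}\mathbf 1_{\mathrm{span}(H)} .
\]
We construct orderings $f_0,f_1,\dots$, all extending $\prec$, such that under $f_j$
\begin{equation}\label{eq:pot}
P_j:=\sum_{i\ge j}2^{j-i}\omega_i(\bR)\le20 .
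\end{equation}

We first fix the parameters. Put $C_1=200C_0$ and $m_0=\lceil\log_2(4C_0^q)\rceil$. Suppose that we apply Proposition~\ref{prop:order} to disjoint sets of total mass at most $C_1\nu/\tau_j$. By \eqref{eq:touch}, the class-$i$ links inside the bad sets have weight at most $L^{O(1)}G^{i+1-j}\nu/\sqrt M$. Choose $M$ so that this is at most $\nu/(LC_0^q)$ whenever $i\le j+m_0$. This needs only $\ell=O_p(\log^2L)$. For such $i$,
\begin{equation}\label{eq:fresh}
\sum_{e\text{ of class }i}\nu_e\,(\text{fresh length of }e)^q\le\Lambda^q\bar\nu_i ,
\end{equation}
where the sum is over the links contained in one of the sets.

Let $\phi_i$ be the value of $\omega_i(\bR)$ computed with fresh lengths. Then $\phi_i\le2$ for $i\le j+m_0$, and $\phi_i\le2C_0^q$ always. Hence
\begin{equation}\label{eq:phi}
\sum_{i\ge j}2^{j-i}\phi_i\le5 .
\end{equation}
Since $\mu(Z)\le1+2n\le C_1\nu/\tau_0$, applying the proposition to all of $Z$ gives $f_0$ with $P_0\le5$.

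\paragraph{Step $j$.}
Write $f=f_j$, $\omega=\sum_{i\ge j}2^{j-i}\omega_i$ and $\kappa=\tau_j/(4C_0\nu)$. The \emph{packets} are the components of the union of all open intervals $I$ with $\omega(I)>\kappa|I|$. By Lemma~\ref{lem:cover}, their total length is at most $2P_j/\kappa$.

Let $E$ be the union of the spans of the hulls of class at least $j$. The density of $\omega$ is at least $4\kappa$ on $E$ and zero elsewhere. So each of these spans lies in one packet, and each packet contains one of them. There are at most $6\nu/\tau_j$ packets. The items positioned in packets therefore have mass at most $C_1\nu/\tau_j$.

Put $\zeta=6^{-q}/16$. The \emph{zones} of a packet $I=(a,b)$ are its two end intervals of length $\zeta|I|$. Since $a$ and $b$ lie in no packet, each zone has $\omega$-measure at most $\kappa\zeta|I|$. Thus $E$ covers at most a quarter of each zone, and all zones together have measure at most $4\zeta P_j$.

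Define a continuous function $U$ on $[a,b]$ with $U(a)=a$. In the left zone it has slope $1$ on $E$ and slope $2/\zeta$ off $E$. It is constant afterwards, where its value exceeds $b$. Define $V$ symmetrically, with $V(b)=b$, using the right zone.

Apply Proposition~\ref{prop:order} to the items in $I$, obtaining positions $\hat f$. For these items put
\[
g=\max\big(V(f),\ \min(a+\hat f,\ b,\ U(f))\big)\in[a,b].
\]
Outside the packets put $g=f$. Let $f_{j+1}$ order the items by $g$, with ties broken by $f$. It extends $\prec$, and it permutes items only within packets.

In a packet, each value of $g$ comes from $\min(a+\hat f,b)$, from $U(f)$ in the left zone, or from $V(f)$ in the right zone. The slopes of $U$ and $V$ there are at least $1$, and all masses are at most $1$. So an interval of length $t$ receives mass at most $3t+5$ from one packet. Only two packets can cross its ends, so it receives at most $3t+12$ in all.

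\paragraph{Classes $i\ge j$.}
A link or hull of such a class lies in one packet, and its span lies in $E$. Its new span therefore has length at most
\[
3\hat\sigma+12+3\,|\mathrm{span}\cap\mathrm{zones}|.
\]
For a link, $|\mathrm{span}\cap\mathrm{zones}|^q\le\sigma_e^{q-1}|\mathrm{span}\cap\mathrm{zones}|$. So the new value of $\omega_i(\bR)$ is at most $\phi_i+6^q\omega_i(\mathrm{zones})$. By \eqref{eq:phi},
\[
P_{j+1}\le2\big(5+6^q\cdot4\zeta P_j\big)=10+P_j/2 .
\]
This proves \eqref{eq:pot}. We stop after the last class.

\paragraph{The Final Cost of Class $i$.}
By \eqref{eq:pot}, class $i$ has $\sum\nu_e\sigma_e^q\le20\Lambda^q\bar\nu_i$ under $f_i$. A step does not change $\sigma_e$ unless $e$ has an endpoint in a packet. In that case, since $V(f)\le g\le U(f)$,
\begin{equation}\label{eq:growth}
\sigma_e^{\rm new}\le\frac6\zeta\,\sigma_e+3\hat\sigma_e+12,
\end{equation}
where $\hat\sigma_e=0$ unless both endpoints lie in the same packet. Applying \eqref{eq:fresh} to steps $i$ and $i+1$, we get
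\[
\sum_{e\text{ of class }i}\nu_e\,\sigma_e(f_{i+2})^q=O_p(\Lambda^q\bar\nu_i).
\]
By Cauchy--Schwarz, the class-$i$ links that meet no later packet contribute $O_p(\Lambda^p\bar\nu_i)$ to \eqref{eq:goal}.

Consider the class-$i$ links that last meet a packet at step $i+1+m$, where $m\ge1$. By \eqref{eq:touch}, they have weight at most $20LC_1G^{-m}\nu$. By \eqref{eq:growth}, their final lengths are at most $(7/\zeta)^m(\sigma_e(f_{i+2})+C_0)$. By Cauchy--Schwarz, all such links together contribute at most
\[
\sum_{m\ge1}(7/\zeta)^{pm}\,\big(20LC_1G^{-m}\nu\big)^{1/2}\,O_p\big(C_0^q\nu\big)^{1/2}.
\]
This is at most $\nu/L$ when $G=L^{O(p)}$ is large enough. The choice of $G$ does not depend on $M$, so the parameters are not circular.

Summing over the classes gives $\sum_e\nu_e\sigma_e^p=O_p(\Lambda^p\nu)$. Since $\Lambda=L\ell^{O(1)}$ and $\ell=O_p(\log^2L)$, this is \eqref{eq:goal}. The final ordering, restricted to $[n]$, is the required permutation. \qed

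\end{document}
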